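# A Soft-Thresholding Restricted Isometry Condition for Orthogonal Least Squares, and the Optimal Constant for Small Decay Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study noise free recovery of a signal with $K$ nonzero entries by $K$ iterations of Orthogonal Least Squares (OLS), for dictionaries with unit-norm atoms. We prove a sufficient condition on the Restricted Isometry Constant $\delta_{K+1}$ that is computed by soft-thresholding the signal magnitudes. It contains both the optimal uniform condition of Kim, Wang and Shim and the signal dependent condition of Bosse. In terms of Bosse's decay parameter $c=\cos\Phi$, we show that the true threshold of every signal lies between $\max\{c/(1+c),c^2\}$ and $c$. For $c\le 1/6$ and $K$ above an explicit bound, we determine exactly the best constant valid for all signals with parameter at least $c$. It equals $c-\frac23c^2+O(c^3)$, which is asymptotically twice Bosse's constant.

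**Index Terms—** Sparse recovery, orthogonal least squares (OLS), Restricted Isometry Property (RIP), decaying signals, optimal recovery conditions.

## I. INTRODUCTION

Sparse recovery consists in finding a vector $\mathbf x\in\mathbb C^N$ with $K$ nonzero entries from the observation
$$\mathbf y=\mathbf A\mathbf x. \tag{1}$$
Throughout, the columns (atoms) of the dictionary $\mathbf A\in\mathbb C^{m\times N}$ have unit norm. Orthogonal Least Squares (OLS) [1] and Orthogonal Matching Pursuit (OMP) build the support of $\mathbf x$ one atom at a time. Their guarantees are commonly expressed through the Restricted Isometry Constant (RIC) $\delta_K$ [2], the least $\delta$ such that
$$(1-\delta)\|\mathbf v\|^2\le\|\mathbf A\mathbf v\|^2\le(1+\delta)\|\mathbf v\|^2$$
for all $\mathbf v$ with at most $K$ nonzero entries.

Wen, Wang and Zhang [3] proved that OLS succeeds when $\delta_{K+1}<1/\sqrt{K+1}$. Kim, Wang and Shim [4] then found, for real data, the best condition that covers all signals:
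$$\delta_{K+1}<C_K,\qquad C_2=\tfrac23,\quad C_3=\tfrac47,\quad C_K=\tfrac1{\sqrt K}\ \text{ otherwise}. \tag{2}$$

The signals that make (2) optimal have equal magnitudes, and decay is known to help. It has been exploited for OMP under the RIP [5], [6] and for Gaussian matrices [7], and for both algorithms under coherence assumptions [8]. For OLS under the RIP, the best signal dependent result we know of is due to Bosse [9, Theorem 2]. With $S$ the support of $\mathbf x$, he introduced the parameter
$$\cos\Phi=\min_{\emptyset\ne T\subset S}\frac{\max_{i\in T}|x_i|}{\|\mathbf x_T\|},\qquad 0\le\Phi<\frac\pi2, \tag{3}$$
and used the generalized Wielandt inequality to prove recovery when
$$\delta_{K+1}<\frac{\cos\Phi-\delta_K}{1-\delta_K\cos\Phi}. \tag{4}$$
Neither of (2) and (4) implies the other.

We prove recovery under the condition
$$\delta_{K+1}<\max\{\Gamma(\mathbf x),\ \cos^2\Phi\}, \tag{5}$$
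where $\Gamma(\mathbf x)$ is the explicit function of the magnitudes defined in (9). This condition has three properties.

- It holds whenever (2) or (4) holds, although it does not involve $\delta_K$.
- For every signal, it is within a factor $\min\{1+\cos\Phi,\ 1/\cos\Phi\}$ of the true threshold. By contrast, (4) loses a factor of two as $\cos\Phi\to0$.
- It is exactly the threshold for signals satisfying a checkable criterion. As a result, it gives the optimal constant on the class $\cos\Phi\ge c$ when $c\le1/6$ and $K$ is large enough.

For $c>1/6$ we give upper and lower bounds, but we do not determine the optimal constant.

The analysis in [9] bounds the scores of correct and wrong atoms separately. Our main tool is one inequality that couples the score of a wrong atom with the whole vector of correct correlations.

Section II recalls OLS, and Section III gives the new bounds on its selection rule. Section IV proves (5) and compares it with earlier conditions. Section V treats optimality.

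*Notations:* $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$ is applied entrywise. The $i$-th atom is $\mathbf a_i$ and the $i$-th canonical vector is $\mathbf e_i$. A set used as a subscript denotes restriction. $\mathbf P_\Lambda^\perp$ projects onto the orthogonal complement of the atoms indexed by $\Lambda$, and $\preceq$ is the semidefinite order. We assume $|S|=K$ and $\delta_{K+1}<1$. A *tail* of $\mathbf x$ is the vector of its $n$ smallest nonzero magnitudes, $1\le n\le K$, rescaled to unit norm.

## II. THE OLS ALGORITHM

Let $\Lambda$ be the set of indices already selected, initially empty. For $i\notin\Lambda$ put
$$\mathbf r=\mathbf P_\Lambda^\perp\mathbf y,\qquad \mathbf b_i=\mathbf P_\Lambda^\perp\mathbf a_i,\qquad q_i=\mathbf b_i^H\mathbf r,\qquad \tau_i=\frac{|q_i|}{\|\mathbf b_i\|}. \tag{6}$$
Adding $i$ to $\Lambda$ leaves a residual of energy $\|\mathbf r\|^2-\tau_i^2$. OLS adds an index with the largest score $\tau_i$, and stops when $\mathbf r=\mathbf 0$.

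We say that OLS *recovers* $\mathbf x$ if its first $K$ selections form $S$, however ties are broken. By induction, it suffices to prove that
$$\tau_j<\max_{i\in T}\tau_i\qquad\text{for all }\Lambda\subsetneq S,\quad T=S\setminus\Lambda,\quad j\notin S.$$

Until the end of Section III, we fix such $\Lambda,T,j$ and a number $\delta\in(0,1)$ with $\delta\ge\delta_{K+1}$. We write $\mu=1-\delta$ and $\nu=1+\delta$. The following facts are standard; see, e.g., [10, Lemma 5] for the first.

**Lemma 1.** *The Gram matrix $\mathbf H$ of $(\mathbf b_i)_{i\in T\cup\{j\}}$ satisfies $\mu\mathbf I\preceq\mathbf H\preceq\nu\mathbf I$, $H_{ii}\le1$ and $\mu\nu(\mathbf H^{-1})_{ii}\le1$. In particular, each $\mathbf b_i$ is at squared distance at least $1-\delta^2$ from the span of the others.*

*Proof.* The Gram matrix $\mathbf G$ of the atoms in $S\cup\{j\}$ has unit diagonal and spectrum in $[\mu,\nu]$. As in the usual proof of the Kantorovich inequality, $\mathbf G+\mu\nu\mathbf G^{-1}\preceq2\mathbf I$, so $\mu\nu(\mathbf G^{-1})_{ii}\le1$. Since $\mathbf H$ is a Schur complement of $\mathbf G$, its inverse is a principal submatrix of $\mathbf G^{-1}$. Finally, $\|\mathbf b_i\|\le1$, and the squared distance in question equals $1/(\mathbf H^{-1})_{ii}$. ∎

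## III. NEW BOUNDS ON THE OLS SELECTION RULE

For $\gamma\ge1$, we use throughout the abbreviations
$$\beta=2\gamma-1,\qquad \lambda=1-\delta+\gamma\delta,\qquad \kappa=\gamma\delta/\lambda\in(0,1).$$

**Lemma 2.** *If $\gamma\ge1/(1-\delta^2)$, then*
$$\beta\tau_j^2+\|\mathbf q_T-\lambda\mathbf x_T\|^2\le\gamma^2\delta^2\|\mathbf x_T\|^2. \tag{7}$$

*Proof.* See Appendix A. ∎

Thus a wrong atom can have a large score only if the correct correlations stay close to $\lambda\mathbf x_T$. Like [3] and [4], the proof evaluates a quadratic form on a combination of $\mathbf x_T$ and $\mathbf e_j$. The new step uses the bound on $(\mathbf H^{-1})_{jj}$ to absorb the normalization by $\|\mathbf b_j\|$ without loss.

The second bound is useful when one coefficient dominates.

**Lemma 3.** *Let $i\in T$. Then $\tau_i>\tau_j$ under either of the following conditions:*

*(a)* $\ \delta\|\mathbf x_T\|^2<|x_i|^2$;

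*(b)* $\ \|\mathbf A_{T\setminus\{i\}}\mathbf x_{T\setminus\{i\}}\|^2<(1-\delta^2)|x_i|^2$.

*Proof.* See Appendix B. ∎

## IV. EXACT SUPPORT RECOVERY WITHOUT NOISE

For a nonnegative unit vector $\mathbf u$, finite or square summable, define $g_\gamma(\mathbf u)\in(0,1)$ by
$$g_\gamma(\mathbf u)^2=\min_{\theta\ge0}\ \Big\{\beta\theta^2+\|(\mathbf u-\theta)_+\|^2\Big\}. \tag{8}$$
The minimizer is the unique solution of $\sum_i(u_i-\theta)_+=\beta\theta$. Let $\underline g_\gamma(\mathbf x)$ be the least value of $g_\gamma$ over the $K$ tails of $\mathbf x$, and set
$$F(\gamma,g)=\frac{g}{g+\gamma(1-g)},\qquad 
\Gamma(\mathbf x)=\sup_{\gamma>1}\ \min\Big\{F\big(\gamma,\underline g_\gamma(\mathbf x)\big),\ \sqrt{1-1/\gamma}\Big\}. \tag{9}$$
The function $F$ increases with $g$, and $F(\gamma,\kappa)=\delta$. Hence
$$\delta<F(\gamma,g)\iff\kappa<g. \tag{10}$$

**Theorem 1.** *Let $\mathbf A$ have unit-norm atoms and let $\mathbf x$ have $K$ nonzero entries. If $\delta_{K+1}<\max\{\Gamma(\mathbf x),\cos^2\Phi\}$, then OLS recovers $\mathbf x$ from (1) in $K$ iterations.*

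*Proof.* If $\delta_{K+1}<\cos^2\Phi$, take $\delta$ between these two numbers and apply Lemma 3(a) to a largest entry of $\mathbf x_T$.

If $\delta_{K+1}<\Gamma(\mathbf x)$, then (9) and (10) provide $\delta>\delta_{K+1}$ and $\gamma\ge1/(1-\delta^2)$ with $\kappa<\underline g_\gamma(\mathbf x)$. Suppose that $\tau_j\ge\max_{i\in T}\tau_i$ for some $\Lambda$ and $j$. For $i\in T$ we have $|q_i|\le\tau_i\le\tau_j$, and so $|q_i-\lambda x_i|\ge(\lambda|x_i|-\tau_j)_+$. With $\theta=\tau_j/\lambda$, Lemma 2 gives
$$\beta\theta^2+\sum_{i\in T}\Big[(|x_i|-\theta)_+^2-\kappa^2|x_i|^2\Big]\le0. \tag{11}$$
Among the indices of $S$, the bracket is nonpositive exactly on
$$T'=\{i\in S:\ (1-\kappa)|x_i|\le\theta\}. \tag{12}$$
Therefore $T'$ is nonempty, and (11) remains true with $T'$ in place of $T$. The magnitudes on $T'$ form a tail after rescaling. This gives $\underline g_\gamma(\mathbf x)\le\kappa$, a contradiction. ∎

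### A. Flat signals

The worst case of (9) returns the uniform constant.

**Lemma 4.** *For $K\ge2$, every signal satisfies $\Gamma(\mathbf x)\ge C_K$.*

*Proof.* Every tail satisfies $1\le\|(\mathbf u-\theta)_+\|+\theta\sqrt K$. By the Cauchy–Schwarz inequality, $\underline g_\gamma(\mathbf x)^2\ge\beta/(K+\beta)$.

For $K\le4$, letting $\gamma\to\infty$ gives $\Gamma(\mathbf x)\ge4/(K+4)=C_K$.

For $K\ge5$, take $\delta=1/\sqrt K$ and $\gamma=(1-\delta)/(1-2\delta)$. Then $\underline g_\gamma(\mathbf x)\ge\delta/(1-\delta)=\kappa$ and $1-1/\gamma=\delta/(1-\delta)\ge\delta^2$. Hence $\Gamma(\mathbf x)\ge\delta$. ∎

### B. Decaying signals

For $0<c<1$, put $s=\sqrt{1-c^2}$ and let $\mathbf u^c=(c,cs,cs^2,\dots)$, a unit vector. Define
$$D(c)=\sup_{\gamma>1}\ \min\Big\{F\big(\gamma,g_\gamma(\mathbf u^c)\big),\ \sqrt{1-1/\gamma}\Big\}. \tag{13}$$

**Lemma 5.** *(a) If $\cos\Phi\ge c$, then $\underline g_\gamma(\mathbf x)\ge g_\gamma(\mathbf u^c)$ for all $\gamma\ge1$. Consequently $\Gamma(\mathbf x)\ge D(c)$.*

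*(b) We have $\Gamma(\mathbf x)\ge\delta$ for every $\delta\in(0,\frac12]$ such that*
$$\delta\tan\Phi<(1-\delta)\sqrt{1-\delta^4}. \tag{14}$$
*In particular, $\Gamma(\mathbf x)\ge\cos\Phi/(1+\cos\Phi)$.*

*Proof.* (a) Let $u_0\ge u_1\ge\dots$ be a tail, padded with zeros. By (3), $\sum_{i\ge n}u_i^2\le s^{2n}$ for all $n$. The partial sums of $(u_i^2)$ therefore dominate those of $(c^2s^{2i})$. For $\theta>0$, the function $t\mapsto(\sqrt t-\theta)_+^2$ is convex, nondecreasing and zero near the origin. The weak majorization inequality [11] gives $\|(\mathbf u-\theta)_+\|\ge\|(\mathbf u^c-\theta)_+\|$. For $\theta=0$ both sides equal one.

(b) Take $\gamma=1/(1-\delta^2)$, so that $\beta/\gamma^2=1-\delta^4$. It suffices to show that $\underline g_\gamma(\mathbf x)>\kappa$. Otherwise (11) holds for some $T$ and $\theta$, hence also for the set $T'$ of (12). Let $t$ be the largest magnitude on $T'$. Then
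$$\beta\theta^2+(t-\theta)_+^2\le\frac{\kappa^2t^2}{\cos^2\Phi},\qquad \theta\ge(1-\kappa)t.$$
The left side increases with $\theta$ for $\theta\ge t/(2\gamma)$. Moreover $1-\kappa=(1-\delta)/\lambda\ge1/(2\gamma)$, because $\lambda\le\gamma$ and $\delta\le\frac12$. We may thus replace $\theta$ by $(1-\kappa)t$, which yields
$$\tan^2\Phi\ge\frac{\beta(1-\kappa)^2}{\kappa^2}=\frac{(1-\delta^4)(1-\delta)^2}{\delta^2}.$$
This contradicts (14). For $\delta=\cos\Phi/(1+\cos\Phi)$, condition (14) reduces to $\delta^4<\cos^2\Phi$, which is true. ∎

### C. Comparison with earlier conditions

**Lemma 6.** *For every dictionary with unit-norm atoms and every signal, each of (2) and (4) implies (5). Moreover, (4) forces $\delta_{K+1}<\big(\frac12+O(\cos^2\Phi)\big)\cos\Phi$ as $\cos\Phi\to0$.*

*Proof.* See Appendix C. ∎

For slow decay, Lemma 5(b) thus asymptotically doubles the admissible RIC. A condition requiring $\delta_{K+1}$ to be below the $\ell_2/\ell_1$ ratio of the signal would miss this gain. Indeed, that ratio equals $c/(1+s)\sim c/2$ for $\mathbf u^c$.

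For fast decay, suppose that consecutive sorted magnitudes have ratio at least $\alpha>1$. Then $\cos^2\Phi\ge1-\alpha^{-2}$, and Theorem 1 applies as soon as
$$\alpha>(1-\delta_{K+1})^{-1/2}.$$
The corresponding requirement in [9, Eq. (21)] is $\alpha>(1+\delta_{K+1}^2)/(1-\delta_{K+1}^2)$. At $\delta_{K+1}=0.9$, the required rate drops from about $9.5$ to about $3.2$.

## V. OPTIMALITY OF THE RECOVERY CONDITION

Define the *threshold* $\delta^*(\mathbf x)$ as the largest $\delta\le1$ such that OLS recovers $\mathbf x$ on every dictionary with unit-norm atoms and $\delta_{K+1}<\delta$. The dictionary may have any size, with only the nonzero entries of $\mathbf x$ held fixed. Upper bounds on the threshold come from the following observation.

**Lemma 7.** *Let $\mathbf u\in\mathbb R^n$ be a tail of $\mathbf x$ and let $\delta<1$. Let $\mathbf G$ be a real symmetric matrix of order $n+1$, with unit diagonal and spectrum in $[1-\delta,1+\delta]$. If the last entry of $\mathbf G\binom{\mathbf u}{0}$ has maximal modulus, then $\delta^*(\mathbf x)\le\delta$.*

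*Proof.* Take $\mathbf A=\operatorname{diag}(\mathbf I_{K-n},\mathbf G^{1/2})$, so that $\delta_{K+1}\le\delta$. Assign the $K-n$ largest coefficients to the first block and the others to the next $n$ atoms, absorbing their phases into the atoms. The last atom is wrong.

Until OLS selects in the second block, the scores in that block are proportional to the moduli of the entries of $\mathbf G\binom{\mathbf u}{0}$. Such a selection occurs within $K$ iterations. The first time it does, the wrong atom is a maximizer. ∎

The use of ties is inessential. In both constructions below, replacing $\mathbf G$ by $\mathbf I+(1+\varepsilon)(\mathbf G-\mathbf I)$ with small $\varepsilon>0$ makes the last entry strictly the largest.

### A. Bounds valid for every signal

**Theorem 2.** *Every signal satisfies*
$$\max\Big\{\frac{\cos\Phi}{1+\cos\Phi},\cos^2\Phi\Big\}\le\max\{\Gamma(\mathbf x),\cos^2\Phi\}\le\delta^*(\mathbf x)\le\cos\Phi \tag{15}$$
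*and*
$$\sin^2\Phi\le1-\delta^*(\mathbf x)^2\le(1+\sqrt2\sin\Phi)^2\tan^2\Phi. \tag{16}$$

*Proof.* The lower bounds in (15) are Lemma 5(b) and Theorem 1. The upper bound is trivial for $K=1$. For $K\ge2$, the minimum in (3) is attained on a tail $\mathbf u$, whose largest entry is $c=\cos\Phi<1$. Extending the flat example of [4], take
$$\mathbf G=\begin{pmatrix}\mathbf I&c\mathbf u\\ c\mathbf u^T&1\end{pmatrix}.$$
Its spectrum lies in $[1-c,1+c]$ and $\mathbf G\binom{\mathbf u}{0}=\binom{\mathbf u}{c}$, so Lemma 7 applies. This also proves the left inequality in (16).

For the right inequality, let $x_i$ be a largest entry of $\mathbf x_T$ and put $\mathbf x'=\mathbf x_{T\setminus\{i\}}$. By (3), $\|\mathbf x'\|\le|x_i|\tan\Phi$. Again by (3), deleting a largest entry of $\mathbf x'$ leaves a vector of norm at most $\|\mathbf x'\|\sin\Phi$. The triangle inequality and the RIP give
$$\|\mathbf A_{T\setminus\{i\}}\mathbf x'\|\le(1+\sqrt2\sin\Phi)\,|x_i|\tan\Phi.$$
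Lemma 3(b) concludes the proof. ∎

Hence $\delta^*(\mathbf x)\sim\cos\Phi$ as $\cos\Phi\to0$, and $1-\delta^*(\mathbf x)\sim1-\cos\Phi$ as $\cos\Phi\to1$. Both statements are uniform in $K$ and $\mathbf x$.

### B. Exact thresholds

**Theorem 3.** *Let $\gamma>1$ and let $\mathbf u$ be a tail attaining $g=\underline g_\gamma(\mathbf x)$. Let $\theta$ be its minimizer in (8), and put $\mathbf z=(\mathbf u-\theta)_+$ and $\delta=F(\gamma,g)$. Assume that*

1. $\gamma\theta^2=g^2(1-g)$;
2. $1-1/\gamma\ge\delta^2$;
3. *the orthogonal projector onto $\operatorname{span}(\mathbf u,\mathbf z)$ has all diagonal entries at most $1/3$.*

*Then $\delta^*(\mathbf x)=\Gamma(\mathbf x)=\delta$.*

*Proof.* See Appendix D. ∎

The first assumption says that $\gamma$ is a stationary point of $F(\gamma,g_\gamma(\mathbf u))$. Verifying the three assumptions for geometric magnitudes gives the optimal constant in terms of Bosse's parameter.

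**Theorem 4.** *Let $0<c\le1/6$ and $s=\sqrt{1-c^2}$, and let $K$ satisfy $s^{K-1}\le0.8c$. Then, over signals with $K$ nonzero entries,*
$$\min\{\delta^*(\mathbf x):\ \cos\Phi\ge c\}=D(c).$$
*The minimum is attained by the signal with magnitudes $(c,cs,\dots,cs^{K-2},s^{K-1})$, for which $\cos\Phi=c$. As $c\to0$,*
$$D(c)=c-\tfrac23c^2+O(c^3).$$

*Proof.* See Appendix E. ∎

For example, $D(1/6)\approx0.151$, whereas (4) with $\delta_K=\delta_{K+1}$ allows about $0.084$.

## VI. CONCLUSION

Coupling the score of a wrong atom with the correct correlations yields a noise free recovery condition for OLS that contains both (2) and (4). For unit-norm atoms, it gives the optimal constant on the class $\cos\Phi\ge c$ when $c\le1/6$ and $K$ is large enough. We also obtained the leading behavior of the threshold of every signal at both ends of the range of $\cos\Phi$. The optimal constant for $c>1/6$, and the exact threshold of an arbitrary signal, are left open.

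## APPENDIX A
## PROOF OF LEMMA 2

Let $\hat{\mathbf x}$ be $\mathbf x_T$ extended by zero at $j$, so that $\mathbf H\hat{\mathbf x}=(\mathbf q_T,q_j)$. Put
$$b=2(\gamma-1),\qquad d=H_{jj},\qquad w=d-\mu,\qquad t=q_j/w,\qquad p=\hat{\mathbf x}^H\mathbf H\hat{\mathbf x}=\mathbf x_T^H\mathbf q_T.$$
Lemma 1 gives $\mu\nu\le d\le1$, so $0<w\le\delta$ and $w/d\le\delta$. Consider
$$E_1=\hat{\mathbf x}^H(\mathbf H-\mu\mathbf I)(\nu\mathbf I-\mathbf H)\hat{\mathbf x}=\delta^2\|\mathbf x_T\|^2-\|\mathbf q_T-\mathbf x_T\|^2-|q_j|^2,$$
$$E_2=(\hat{\mathbf x}-t\mathbf e_j)^H(\mathbf H-\mu\mathbf I)(\hat{\mathbf x}-t\mathbf e_j)=p-\mu\|\mathbf x_T\|^2-|q_j|^2/w.$$
Since $2(\lambda-1)=b\delta$ and $\beta\delta^2+(\lambda-1)^2=\gamma^2\delta^2$,
$$E_1+b\delta E_2=\gamma^2\delta^2\|\mathbf x_T\|^2-\|\mathbf q_T-\lambda\mathbf x_T\|^2-|q_j|^2(1+b\delta/w).$$
Now use $\beta\tau_j^2=(1+b)|q_j|^2/d$ and $\delta d-w=\mu(1-d)$. The right side of (7) minus its left side equals
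$$E_1+b\delta E_2-|t|^2(1-d)\,\frac wd\,(w-b\mu). \tag{17}$$
The assumption on $\gamma$ gives $b\mu\ge2\delta^2/(1+\delta)\ge\delta^2$, so $w-b\mu\le\delta\mu$. The term subtracted in (17) is therefore at most $\mu\delta^2|t|^2(1-d)$.

It remains to bound $E_1+b\delta E_2$ from below. Work in an orthonormal eigenbasis of $\mathbf H$. Consider an eigenvector with eigenvalue $\omega\in[\mu,\nu]$, and let $\xi$ and $e$ be the coordinates of $\hat{\mathbf x}$ and $\mathbf e_j$ along it. Minimizing over $\xi$ shows that its contribution satisfies
$$(\omega-\mu)\big[(\nu-\omega)|\xi|^2+b\delta|\xi-te|^2\big]\ \ge\ (\omega-\mu)(\nu-\omega)\,\frac{b\delta}{\nu-\omega+b\delta}\,|te|^2.$$
The fraction is at least $b/(2+b)=1-1/\gamma\ge\delta^2$. Also,
$$(\omega-\mu)(\nu-\omega)=\omega\,(2-\omega-\mu\nu/\omega)\ge\mu\,(2-\omega-\mu\nu/\omega).$$
Summing over the basis and using Lemma 1,
$$E_1+b\delta E_2\ge\mu\delta^2|t|^2\big(2-d-\mu\nu(\mathbf H^{-1})_{jj}\big)\ge\mu\delta^2|t|^2(1-d).$$
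Thus (17) is nonnegative. ∎

## APPENDIX B
## PROOF OF LEMMA 3

Let $f_k=\|\mathbf r\|^2-\tau_k^2$ be the squared distance from $\mathbf r$ to the span of $\mathbf b_k$. We must show that $f_i<f_j$. Put $\mathbf x'=\mathbf x_{T\setminus\{i\}}$.

We have $f_i\le\|\mathbf A_{T\setminus\{i\}}\mathbf x'\|^2$, and Lemma 1 gives $f_j\ge(1-\delta^2)|x_i|^2$. This proves (b), and also (a) when $\mathbf x'=\mathbf 0$.

For the remaining case of (a), put $\xi_1=|x_i|$ and $\xi_2=\|\mathbf x'\|>0$. The assumption reads
$$\delta\xi_2^2<\mu\xi_1^2. \tag{18}$$
Write $\mathbf r=\xi_1\mathbf v_1+\xi_2\mathbf v_2$, where
$$\mathbf v_1=\frac{x_i\mathbf b_i}{\xi_1},\qquad \mathbf v_2=\frac1{\xi_2}\sum_{k\in T\setminus\{i\}}x_k\mathbf b_k,$$
and let $\mathbf v_3=\mathbf b_j$. Let $\mathbf J$ be $\mu\nu$ times the inverse of the Gram matrix of $\mathbf v_1,\mathbf v_2,\mathbf v_3$. By Lemma 1, $\mathbf J\succeq\mu\mathbf I$ and $J_{11},J_{33}\le1$.

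Set $\eta=J_{22}-\mu$ and $t=\sqrt{\delta\eta}$. The $2\times2$ principal minors of $\mathbf J-\mu\mathbf I$ give $|J_{12}|\le t$ and $|J_{23}|^2/J_{33}\le\delta\eta$. By the Schur complement formula,
$$\frac{f_i}{\mu\nu}=\frac{\xi_2^2}{J_{22}-|J_{23}|^2/J_{33}}\le\frac{\xi_2^2}{\mu(1+\eta)}. \tag{19}$$
Likewise, with $\mathbf J_0$ the leading $2\times2$ block of $\mathbf J$,
$$\frac{f_j}{\mu\nu}=\boldsymbol\xi^T\mathbf J_0^{-1}\boldsymbol\xi\ \ge\ \max_{\boldsymbol\zeta\ge0}\big(2\boldsymbol\zeta^T\boldsymbol\xi-\boldsymbol\zeta^T\tilde{\mathbf J}\boldsymbol\zeta\big),\qquad 
\tilde{\mathbf J}=\begin{pmatrix}1&t\\t&\mu+\eta\end{pmatrix}.$$
Note that $\det\tilde{\mathbf J}=\mu(1+\eta)$.

If $\xi_2\le t\xi_1$, take $\boldsymbol\zeta=(\xi_1,0)$, which gives the value $\xi_1^2$. This exceeds the bound (19), because (18) gives
$$\xi_2^2=\mu\xi_2^2+\delta\xi_2^2<\mu(\delta\eta+1)\xi_1^2.$$

If $\xi_2>t\xi_1$, note that (18) and the arithmetic–geometric mean inequality give $2t\xi_2<(\mu+\eta)\xi_1$. Hence $\boldsymbol\zeta=\tilde{\mathbf J}^{-1}\boldsymbol\xi$ is nonnegative, and it gives the value
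$$\frac{(\mu+\eta)\xi_1^2-2t\xi_1\xi_2+\xi_2^2}{\mu(1+\eta)}>\frac{\xi_2^2}{\mu(1+\eta)}.$$
In both cases $f_j>f_i$. ∎

## APPENDIX C
## PROOF OF LEMMA 6

For $K=1$ we have $\cos^2\Phi=1$, and there is nothing to prove. Let $K\ge2$, and write $c=\cos\Phi$ and $\delta=\delta_{K+1}$. By Lemma 4, (2) implies (5).

We first recall a standard averaging argument. The matrix $\mathbf E=\mathbf A^H\mathbf A-\mathbf I$ has zero diagonal. Let $\mathbf v$ be supported on a set of $K+1$ indices, and for $i$ in this set let $\mathbf v^{(i)}$ be $\mathbf v$ with entry $i$ set to zero. Then
$$\sum_i\mathbf v^{(i)H}\mathbf E\mathbf v^{(i)}=(K-1)\,\mathbf v^H\mathbf E\mathbf v,\qquad \sum_i\|\mathbf v^{(i)}\|^2=K\|\mathbf v\|^2.$$
Hence $\delta_K\ge(1-1/K)\delta$.

Condition (4) is equivalent to $c>(\delta+\delta_K)/(1+\delta\delta_K)$, whose right side increases with $\delta_K$. It therefore implies
$$c>\frac{(2K-1)\delta}{K+(K-1)\delta^2}, \tag{20}$$
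and the right side of (20) is nondecreasing in $K$. Since $\delta<c$ and $K\ge1/c^2$, (20) proves the last claim of the lemma.

To deduce (5) from (20), we may assume $\delta\ge C_K$. There are three cases.

- **$K=2$.** Here $\delta\ge2/3$ and $c>3\delta/(2+\delta^2)$. The inequality $(2+\delta^2)^2\le9\delta$ holds at $2/3$ and at $1$, hence in between by convexity. Thus $c^2>\delta$.
- **$K\ge3$ and $\delta\ge1/2$.** Here $c>5\delta/(3+2\delta^2)$. In the same way, $(3+2\delta^2)^2\le25\delta$ on $[1/2,1]$. Thus $c^2>\delta$.
- **$\delta<1/2$.** Then $K\ge5$, and $c>9\delta/(5+4\delta^2)\ge3\delta/2$. Consequently
$$\delta^2\tan^2\Phi+\delta^2<\tfrac49<\tfrac{15}{31}\le\tfrac{15}{16}(1-\delta)^2+\delta^2\le(1-\delta^4)(1-\delta)^2+\delta^2.$$
So (14) holds for $\delta$, and for slightly larger values too. Lemma 5(b) gives $\Gamma(\mathbf x)>\delta$. ∎

## APPENDIX D
## PROOF OF THEOREM 3

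To obtain unit-norm atoms we need a completion lemma. Seeking the solution as a diagonal matrix compressed by a projector follows Saunderson, Chandrasekaran, Parrilo and Willsky [12]. Here the spectral norm must be controlled as well.

**Lemma 8.** *Let $V\subset\mathbb R^n$ be a subspace whose orthogonal projector has diagonal entries $\pi_i\le1/3$. Let $\mathbf w\in V$ be a unit vector. There is a symmetric matrix $\mathbf B$ that vanishes on $V$ and satisfies $\mathbf 0\preceq\mathbf B\preceq2\mathbf I$ and $B_{ii}=1-w_i^2$.*

*Proof.* Let $\mathbf P$ project onto $V^\perp$. We have $P_{ii}=1-\pi_i$, $\sum_{k\ne i}P_{ik}^2=\pi_i(1-\pi_i)$ and $w_i^2\le\pi_i$. Consider the map
$$\mathbf d\longmapsto\left(\frac{\pi_i-w_i^2-\sum_{k\ne i}P_{ik}^2d_k}{(1-\pi_i)^2}\right)_{i}$$
on $[-\frac12,1]^n$. Its $i$-th component lies between
$$-\frac{\pi_i}{1-\pi_i}\ge-\frac12\qquad\text{and}\qquad\frac{\pi_i+\pi_i(1-\pi_i)/2}{(1-\pi_i)^2}\le1.$$
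By Brouwer's theorem it has a fixed point $\mathbf d$, and then $\sum_kP_{ik}^2d_k=\pi_i-w_i^2$. Take $\mathbf B=\mathbf P(\mathbf I+\operatorname{diag}\mathbf d)\mathbf P$. ∎

Assumption 2 and Theorem 1 give $\delta\le\Gamma(\mathbf x)\le\delta^*(\mathbf x)$. We prove that $\delta^*(\mathbf x)\le\delta$.

Since $\sum_iz_i=\beta\theta$,
$$\mathbf u^T\mathbf z=\|\mathbf z\|^2+\beta\theta^2=g^2. \tag{21}$$
Put $\mathbf w=(g\mathbf u-\mathbf z)/\theta$. By (21) and Assumption 1,
$$\|\mathbf w\|^2=\frac{2g^2(1-g)-\beta\theta^2}{\theta^2}=1,\qquad \mathbf w^T\mathbf u=\frac{g(1-g)}\theta=\frac{\gamma\theta}g.$$
Since $\delta=F(\gamma,g)$, we have $\lambda g=\gamma\delta$. Therefore $\delta\,\mathbf w^T\mathbf u=\lambda\theta$.

Apply Lemma 8 with $V=\operatorname{span}(\mathbf u,\mathbf z)$, and set
$$\mathbf G=(1-\delta)\mathbf I+\delta\left[\binom{\mathbf w}{1}\binom{\mathbf w}{1}^{T}+\begin{pmatrix}\mathbf B&\mathbf 0\\\mathbf 0&0\end{pmatrix}\right].$$
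The two matrices in the bracket have orthogonal ranges and spectra in $[0,2]$, and their sum has unit diagonal. Thus $\mathbf G$ has unit diagonal and spectrum in $[1-\delta,1+\delta]$. Finally,
$$\mathbf G\binom{\mathbf u}{0}=\binom{(1-\delta)\mathbf u+\lambda(g\mathbf u-\mathbf z)}{\lambda\theta}=\lambda\binom{\mathbf u-\mathbf z}{\theta}.$$
Since $u_i-z_i=\min\{u_i,\theta\}$, the last entry is maximal, and Lemma 7 applies. ∎

## APPENDIX E
## PROOF OF THEOREM 4

Theorem 1 and Lemma 5(a) give $\delta^*(\mathbf x)\ge\Gamma(\mathbf x)\ge D(c)$ on the whole class. For the converse we verify the assumptions of Theorem 3.

### A. Estimates for the geometric sequence

Let $\gamma\ge1$. Let $Q$ be the function minimized in (8) for $\mathbf u^c$, with minimizer $\theta$ and minimum $g^2$. Put
$$z_i=(cs^i-\theta)_+,\qquad a=z_0=c-\theta>0,\qquad Z=\|\mathbf z\|^2,\qquad h=c(1-s).$$

By self-similarity, $Q(st)=s^2Q(t)+(c-st)_+^2$. Taking $t=\theta/s$ gives $a\le cg$, and taking $t=\theta$ gives $cg\le c-s\theta$. Hence
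$$cg-h\le a\le cg,\qquad c(1-g)\le\theta\le c(1-g)/s. \tag{22}$$

We have $z_i\ge(a-ih)_+$. The trapezoidal rule overestimates the integral of the convex function $t\mapsto(a-th)_+^2$, so
$$Z\ge a^2\Big(\frac a{3h}+\frac12\Big). \tag{23}$$

Next, we claim that $Z\le\frac23a\sum_iz_i+\frac13a^2$. The sequence $\mathbf z$ is convex and finitely supported, so
$$z_i=\sum_{n\ge1}(z_{n-1}-2z_n+z_{n+1})(n-i)_+$$
expresses it as a convex combination of the sequences $a(1-i/n)_+$. These have sum $a(n+1)/2$ and squared norm $a^2(n+1)(2n+1)/(6n)$, so they satisfy the claim. It follows for $\mathbf z$ by convexity of the squared norm.

Insert $\theta\sum_iz_i=g^2-Z$ in the claim. Using (22) and $c(1-g)\le\theta\le g$, we obtain
$$(3-g)Z\le2g^3+(1-g)c^2g^2\le g^3\Big(2+\frac g{1-g}\Big). \tag{24}$$
In particular, $Z\le0.8g^3$ whenever $g\le0.18$.

### B. Choice of $\gamma$

The function
$$\psi(\gamma)=g^2(1-g)-\gamma\theta^2=(\gamma-1)\theta^2+Z-g^3$$
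is continuous. Note that $g^2\le Q(c)=\beta c^2$.

At $\gamma=1$ we have $g\le1/6$, so (24) gives $\psi(1)<0$. For $\gamma\le3/2$ we have $g\le\sqrt2/6<0.236$. At $\gamma=3/2$ we also have $\gamma\theta^2\le\frac34g^2$, so $\psi(3/2)>0$.

Fix a zero $\gamma\in(1,3/2)$ of $\psi$. This is Assumption 1. At this zero, using (22) for the second statement,
$$1-\frac1\gamma=\frac{g^3-Z}{g^2(1-g)},\qquad \gamma(1-g)\le\frac{g^2}{c^2}\le\frac{\gamma(1-g)}{s^2}. \tag{25}$$
The first relation gives $\gamma(1-g)\le(1-g)^2/(1-2g)\le1.106$. Since $s^2\ge35/36$, the second then gives
$$0.9c\le g\le1.07c<0.18. \tag{26}$$
Put $\delta=F(\gamma,g)$, and note that $\delta\le g$. By (24)–(26),
$$1-\frac1\gamma\ge\frac{0.2\,g}{1-g}\ge g^2\ge\delta^2.$$
This is Assumption 2. By (13), it also shows that $D(c)\ge\delta$.

### C. The extremal signal

Let $\mathbf x$ have magnitudes $\mathbf u=(c,cs,\dots,cs^{K-2},s^{K-1})$, a unit vector. A subvector whose largest geometric entry is $cs^k$ has norm at most $s^k$, so $\cos\Phi\ge c$. The full vector shows that $\cos\Phi=c$.

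We have $s^{K-1}\le0.8c<\theta$, by (22) and (26). The convex functions minimized in (8) for $\mathbf u$ and for $\mathbf u^c$ thus agree near $\theta$. They therefore have the same minimizer, the same minimum and the same nonzero $z_i$. By Lemma 5(a), the tail $\mathbf u$ attains $\underline g_\gamma(\mathbf x)=g$.

It remains to check Assumption 3. Put $\rho=g^2/Z\ge1$. Since $1-s\le0.51c^2$, (26) gives $cg/h\ge1.76/c\ge10.5$. Then (22), (23) and (26) give
$$a\ge0.9cg,\qquad \frac{g^2}a\le1.19,\qquad \frac Z{a^2}\ge\frac{0.586}c+\frac16\ge3.68.$$
It follows that $\rho a\le2.04c$ and $g^4/Z\le0.39$.

By (21), the vectors $\mathbf z$ and $\mathbf u-\rho\mathbf z$ are orthogonal, and the second has squared norm $1-g^4/Z$. Its entries lie in $[c-\rho a,\theta]$ where $z_i>0$, and in $[0,\theta]$ elsewhere. Their moduli are thus at most $1.04c$. The diagonal entries of the projector satisfy
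$$\frac{z_i^2}Z+\frac{(u_i-\rho z_i)^2}{1-g^4/Z}\le\frac1{3.68}+\frac{1.04^2}{36\cdot0.61}<\frac13.$$

Theorem 3 now gives $\delta^*(\mathbf x)=\delta\le D(c)$. Together with the lower bound, $\delta^*(\mathbf x)=D(c)=F(\gamma,g)$.

### D. Expansion as $c\to0$

By (25) and (26), $\gamma=1+O(c)$ and $g=c(1+O(c))$. Since $h=\frac12c^3(1+O(c^2))$, (22)–(24) give $Z=\frac23g^3(1+O(c))$. Returning to (25),
$$\gamma=1+\frac c3+O(c^2),\qquad g=c\Big(1-\frac c3+O(c^2)\Big).$$
Therefore
$$\frac1{D(c)}=1-\gamma+\frac\gamma g=\frac1c+\frac23+O(c),$$
which is the stated expansion. ∎
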